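# Faster-than-EM Algorithms for ML Estimation of a Positive Matrix: Proximal Point Methods, Square-Root Steps and Kullback Corrections

Claude

*Autonomous unpublished manuscript*

We study maximum likelihood estimation of a positive semidefinite $d\times d$ matrix from Poisson or multinomial counts with linear response, as in quantum state tomography. EM-type algorithms need of the order of $1/\varepsilon$ E steps, in the worst case, to reach accuracy $\varepsilon$ in log-likelihood per count. We give a relaxed proximal algorithm which needs $O(\varepsilon^{-3/4}\log^3(d/\varepsilon))$ E steps, inner iterations included, for all data and all measurement matrices, commuting or not. For $m\ge d$ rank-one measurements and $\varepsilon\ge(d/m)^2$, a randomized implementation has expected cost with exponent $1/2$. The same algorithm solves a packing semidefinite program and its covering dual to relative accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log^4(md/\varepsilon))$ steps, independently of the width. All bounds are in exact arithmetic.

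## 1 Introduction

Let $d\ge2$. For complex $d\times d$ matrices we write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and $|X|^2=\langle X,X\rangle$, and gradients refer to this real inner product. The identity is $I$, and $X\succeq Y$ means that $X-Y$ is Hermitian positive semidefinite. Constants in $O(\cdot)$ are absolute. Arithmetic is exact, and a spectral decomposition is counted as $O(d^3)$ operations.

Let $A_1,\dots,A_m\succeq0$ be nonzero measurement matrices, and let $y_1,\dots,y_m>0$ be observed frequencies with sum one. The basic ML problem of this paper is

$$\max_{\rho\succeq0,\ \operatorname{tr}\rho=1}\ \sum_{j=1}^m y_j\log\langle A_j,\rho\rangle. \tag{1}$$

With diagonal matrices this is emission tomography [21], or the log-optimal portfolio problem [7]. Our concern is the noncommutative case, which is quantum state tomography. The matrix form of the EM algorithm [14] starts from $I/d$ and iterates

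$$\begin{aligned}&R(\rho^k)=\sum_j\frac{y_j}{\langle A_j,\rho^k\rangle}A_j,&&(\textbf{E step})\\&\rho^{k+1}\propto\exp\big(\log\rho^k+\log R(\rho^k)\big).&&(\textbf{M step})\end{aligned}$$

An E step is one pass over the data. The average of the first $k$ iterates has error at most $(\log d)/k$; see [14], and [26, 6] for related analyses. The order $1/k$ is sharp for EM. Indeed, with $m=1$ and $A_1=\operatorname{diag}(1,1-\frac1{2k})$, the second diagonal entry stays above $1/3$ for $k$ iterations, so the error is at least $1/(6k)$.

Chrétien and Hero [5] identified EM as a proximal point method with a Kullback penalty. They proved superlinear convergence, under ellipticity assumptions, when the weight $\lambda$ of the penalty tends to zero. However, a step with small $\lambda$ is close to the original problem, and their analysis of its Newton approximation is local. This raises the question of whether relaxation still gives a global gain over EM once the work inside the relaxed steps is counted.

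For problem (1), we know of no earlier first-order bound which is independent of the data, polylogarithmic in $d$, and better than $1/\varepsilon$. Relative smoothness alone cannot provide one [8], even relative to the entropy [1]. The adaptive accelerated Bregman method of [10] has a rate involving a factor observed along the run. The stochastic method of [23] costs about $d^3/\varepsilon^2$ operations. This does not depend on $m$, and is preferable at low accuracy for very large samples.

The objective of this paper is to obtain such a gain. We prove the following.

* Problem (1), and its Poisson version with known background, can be solved to accuracy $\varepsilon$ with $O(\varepsilon^{-3/4}\log^3(d/\varepsilon))$ E steps (Theorem 3). The maximizer may be singular and need not be unique.
* If the $A_j$ have rank one, $m\ge d$ and $\varepsilon\ge(d/m)^2$, the expected cost can be reduced to that of $O(\varepsilon^{-1/2}\log^3(d/\varepsilon))$ E steps (Theorem 3).
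* The program $\max\{\sum_jx_j: x\ge0,\ \sum_jx_jA_j\preceq I\}$ and its dual can be solved to relative accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log^4(md/\varepsilon))$ E steps (Theorem 4). The width-independent methods of [2, 19] use $\varepsilon^{-3}$ iterations, up to logarithms.

Two observations drive the proofs. First, a relaxed step is a smooth, strongly convex problem in a *square root* of the unknown, provided that the E step matrix satisfies $R\preceq(1+\lambda/2)I$. Second, the algorithm maintains this inequality by itself. The matrix $R$ can only grow slowly, and a lasting excess would make a Kullback distance explode.

## 2 Kullback regularization for matrix parameters

In this section we define the class of problems and recall the matrix inequalities that are needed.

### 2.1 The class of problems

Both applications are instances of

$$\min_{\theta\succeq0}F(\theta),\qquad F(\theta)=\operatorname{tr}\theta-\sum_{j=1}^m\varphi_j(\langle A_j,\theta\rangle). \tag{2}$$

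Here $\varphi_j$ is twice continuously differentiable on $(0,\infty)$ and is extended to $0$ by its limit, possibly $-\infty$. Put $v_j=\varphi_j'$. For $\theta\succ0$,

$$\nabla F(\theta)=I-R(\theta),\qquad R(\theta)=\sum_jv_j(\langle A_j,\theta\rangle)A_j .$$

From now on, an *E step* means one evaluation of $R$.

**Assumptions 1.** *There are numbers $\alpha\ge1$ and $B\ge d$ such that:*

*(i) each $v_j$ is positive, nonincreasing and convex, and $x^\alpha v_j(x)$ is nondecreasing;*

*(ii) a starting point $\theta^0\succ0$ is given, with $R(\theta^0)\preceq I$ and $\operatorname{tr}\theta^0\le B$;*

*(iii) $F$ has a minimizer $\theta^\star$ with $\operatorname{tr}\theta^\star\le B$.*

By (i), $F$ is convex and $R$ is nonincreasing for the order $\succeq$. Also, for $0<\gamma<1$ and $\theta\succ0$,

$$\theta'\succeq(1-\gamma)\theta\quad\Longrightarrow\quad R(\theta')\preceq(1-\gamma)^{-\alpha}R(\theta). \tag{3}$$

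### 2.2 The matrix Kullback distance

For $u\succeq0$ and $c\succ0$, let

$$S(u,c)=\operatorname{tr}(u\log u-u\log c-u+c).$$

We use three classical facts, all found in [4].

* Klein's inequality: $S(u,c)\ge0$.
* The matrix logarithm is monotone and concave for the order $\succeq$. In particular, $S(u,\cdot)$ is convex.
* The Golden–Thompson inequality: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$.

Expanding the inequality $S(u,c/2)\ge0$ gives

$$\operatorname{tr}c\le2S(u,c)+2\log2\,\operatorname{tr}u. \tag{4}$$

Since the eigenvalues of $u$ are at most its trace, we also have

$$S(u,I/d)\le\sigma\log(d\sigma)+1\qquad\text{if }\sigma\ge\max(1,\operatorname{tr}u). \tag{5}$$

## 3 Relaxation in square-root coordinates

We now define the algorithm and show that its subproblems are convex. It has a relaxation weight $\lambda$ and an averaging weight $\gamma\in(0,1)$, subject to

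$$150\,\alpha\gamma\log(B/\gamma)\le\lambda\le1. \tag{6}$$

As $\log(B/\gamma)\ge\log2$, this implies $\gamma\le\alpha\gamma\le\lambda/100$. Assumptions 1 and condition (6) are in force throughout sections 3 to 5.

**Definition 1. Square-root proximal algorithm.** *Start from $\theta^0$ and $c_0=I/d$. For $k\ge1$, set*

$$b_k=(1-\gamma)c_{k-1}+\gamma I/d,\qquad \Psi_k(U)=\frac1\gamma F\big((1-\gamma)\theta^{k-1}+\gamma UU^*\big)+\lambda|U-b_k^{1/2}|^2 .$$

*Find any $U_k\in\mathbb C^{d\times d}$ such that*

$$|\nabla\Psi_k(U_k)|^2\le\gamma\lambda^2/3,\qquad(\textbf{Relaxed M step}) \tag{7}$$

*and put $\theta^k=(1-\gamma)\theta^{k-1}+\gamma U_kU_k^*$. Then, with $K_k=I+\lambda^{-1}\nabla F(\theta^k)$, put*

$$c_k=\exp(\log b_k-2\log K_k).\qquad(\textbf{Kullback correction}) \tag{8}$$

All the $\theta^k$ are positive definite, and differentiation gives

$$\nabla\Psi_k(U_k)=2\lambda\,(K_kU_k-b_k^{1/2}). \tag{9}$$

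Suppose that the relaxed step is exact and that $K_k$ commutes with $b_k$. Then $c_k=U_kU_k^*$, and we have an averaged proximal method with a Hellinger penalty. Without commutation, $c_k$ and $U_kU_k^*$ differ. Using (8) makes the logarithms of the centers change additively, and the convergence proof depends on this.

**Proposition 1.** *Let $\bar R=R((1-\gamma)\theta^{k-1})$, and assume that $\bar R\preceq(1+\lambda/2)I$. Then, for all $U$ and $D$,*

$$\lambda|D|^2\le\nabla^2\Psi_k(U)[D,D]\le10|D|^2. \tag{10}$$

*In particular, (7) has a solution. Every solution gives $K_k\succeq I/2$.*

*Proof.* Put $\bar w_j=(1-\gamma)\langle A_j,\theta^{k-1}\rangle$, $\bar v_j=v_j(\bar w_j)$ and $q_j(U)=\langle U,A_jU\rangle$. Up to an additive constant,

$$\Psi_k=Q+\sum_jh_j,\qquad Q(U)=\langle U,(I-\bar R)U\rangle+\lambda|U-b_k^{1/2}|^2,\qquad h_j=g_j\circ q_j, \tag{11}$$

where $g_j(q)=\bar v_jq-\gamma^{-1}\varphi_j(\bar w_j+\gamma q)$.

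The derivative $g_j'(q)=\bar v_j-v_j(\bar w_j+\gamma q)$ vanishes at $0$. It is nondecreasing, concave and bounded by $\bar v_j$. Hence $0\le qg_j''(q)\le g_j'(q)\le\bar v_j$. Now

$$\nabla^2h_j(U)[D,D]=2g_j'(q_j(U))\,q_j(D)+4g_j''(q_j(U))\,\langle U,A_jD\rangle^2,$$

and $\langle U,A_jD\rangle^2\le q_j(U)q_j(D)$. Therefore

$$0\le\nabla^2h_j(U)[D,D]\le6\bar v_jq_j(D). \tag{12}$$

The Hessian form of $Q$ is $2\langle D,((1+\lambda)I-\bar R)D\rangle\ge\lambda|D|^2$, which gives the lower bound in (10). Since $\sum_j\bar v_jA_j=\bar R$, the Hessian form of $\Psi_k$ is at most

$$\langle D,(2(1+\lambda)I+4\bar R)D\rangle\le10|D|^2 .$$

Finally, $R(\theta^k)\preceq\bar R$ by monotonicity, so $K_k\succeq I/2$. □

Several ingredients of Definition 1 are classical. Averaged proximal steps solved by an inner method are used in [9, 15]. Following an inexact proximal step by a correction is the idea of [22]. The factorization $UU^*$ is that of [3], and updates by congruence are standard in quantum tomography [20]. Matrix exponential updates were analyzed through the Golden–Thompson inequality in [24, 14], and mixing with the uniform point comes from [11]. Arguments based on monotone growth of the iterates go back to [16] for positive linear programs. The present analysis rests on the combination of Proposition 1 with Lemma 4 below.

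## 4 Convergence

In this section we prove that the algorithm is well defined and bound its error. The first three lemmas are conditional on the property

$(P_k)$: *iterations $1,\dots,k$ have been carried out, and $K_i\succeq I/2$ for $1\le i\le k$.*

Lemma 4 removes this condition.

**Lemma 1.** *Assume $(P_k)$ with $k\ge1$. For every $u\succeq0$,*

$$\frac2\lambda\langle\nabla F(\theta^k),U_kU_k^*-u\rangle\le(1-\gamma)S(u,c_{k-1})-S(u,c_k)+\gamma\big(S(u,I/d)+1\big).$$

*Proof.* Drop the index $k$. Put $G=K-I=\nabla F(\theta^k)/\lambda$ and $V=K^{-1}b^{1/2}$. The Golden–Thompson inequality gives $\operatorname{tr}c\le\operatorname{tr}(bK^{-2})=|V|^2$. On the other hand,

$$\operatorname{tr}b=|KV|^2=|V|^2+2\langle V,GV\rangle+|GV|^2.$$

Since $\log K\preceq G$, we obtain

$$S(u,c)-S(u,b)=2\langle u,\log K\rangle+\operatorname{tr}c-\operatorname{tr}b\le2\langle G,u\rangle-2\langle V,GV\rangle-|GV|^2. \tag{13}$$

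Write $U=V+D$. By (9), $KD=\nabla\Psi_k(U)/(2\lambda)$, so (7) gives $12|KD|^2\le\gamma$. Moreover, $2(1+x)\le12x^2$ for $x\ge1/2$. Thus

$$\begin{aligned}2\langle U,GU\rangle-2\langle V,GV\rangle-|GV|^2&=4\langle GV,D\rangle-|GV|^2+2\langle D,GD\rangle\\&\le4|D|^2+2\langle D,GD\rangle\\&=2\langle D,(I+K)D\rangle\le12|KD|^2\le\gamma.\end{aligned}$$

Together with (13), this yields $2\langle G,UU^*-u\rangle\le S(u,b)-S(u,c)+\gamma$. We conclude by the convexity of $S(u,\cdot)$ and the definition of $b$. □

Introduce the tangent functions and their running average,

$$T_k(u)=F(\theta^k)+\langle\nabla F(\theta^k),u-\theta^k\rangle,\qquad\Lambda_0=T_0,\qquad\Lambda_k=(1-\gamma)\Lambda_{k-1}+\gamma T_k .$$

By convexity, $T_k\le F$ and $\Lambda_k\le F$. The next lemma is an averaging argument of the kind used in [9, 25].

**Lemma 2.** *Assume $(P_k)$. For every $u\succeq0$,*

$$F(\theta^k)-\Lambda_k(u)+\frac{\gamma\lambda}2S(u,c_k)\le(1-\gamma)^kB+\frac{\gamma\lambda}2\big(S(u,I/d)+1\big). \tag{14}$$

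*Proof.* Call the left side $\mathcal E_k$ and the last term on the right $\Gamma$. For $1\le i\le k$, since $T_i$ is affine,

$$\begin{aligned}F(\theta^i)&=(1-\gamma)T_i(\theta^{i-1})+\gamma T_i(U_iU_i^*)\\&\le(1-\gamma)F(\theta^{i-1})+\gamma T_i(u)+\gamma\langle\nabla F(\theta^i),U_iU_i^*-u\rangle.\end{aligned}$$

Lemma 1 then gives $\mathcal E_i\le(1-\gamma)\mathcal E_{i-1}+\gamma\Gamma$. Because $0\preceq I-R(\theta^0)\preceq I$,

$$\mathcal E_0\le\langle I-R(\theta^0),\theta^0-u\rangle+\Gamma\le B+\Gamma .$$

The result follows by induction. □

**Lemma 3.** *Assume $(P_k)$. Then $\operatorname{tr}c_k\le(B/\gamma)^2$.*

*Proof.* Take $u=\theta^\star$ in (14). We have $F(\theta^k)\ge F(\theta^\star)\ge\Lambda_k(\theta^\star)$. Using (5) with $\sigma=B$, we get

$$S(\theta^\star,c_k)\le\frac{2B}{\gamma\lambda}+2B\log B+2 .$$

By (4), and since $B\ge2$ and $\gamma\le\lambda/100$,

$$\operatorname{tr}c_k\le\frac{4B}{\gamma\lambda}+4B\log B+4+2B\log2\le\frac{6B^2}{\gamma\lambda}\le\frac{B^2}{\gamma^2}.\qquad\square$$

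We now prove that the iterates never leave the region where Proposition 1 applies.

**Lemma 4.** *For every $k\ge0$, property $(P_k)$ holds and $R(\theta^k)\preceq(1+\lambda/4)I$.*

*Proof.* The statement holds for $k=0$. Assume it for $k-1$. By (3) and Bernoulli's inequality,

$$R\big((1-\gamma)\theta^{k-1}\big)\preceq\frac{1+\lambda/4}{1-\lambda/100}\,I\preceq(1+\lambda/2)I. \tag{15}$$

Proposition 1 gives $(P_k)$, so Lemma 3 applies at iteration $k$.

Suppose that a unit vector $e$ satisfies $e^*R(\theta^k)e>1+\lambda/4$. Put $r_i=e^*R(\theta^i)e$ and $n=\lfloor15\log(B/\gamma)\rfloor$. By (6), $\alpha\gamma n\le\lambda/10$. Applying (3) repeatedly, we find for $\max(0,k-n)\le i\le k$ that

$$r_i\ge(1-\gamma)^{\alpha n}r_k\ge(1-\lambda/10)(1+\lambda/4)\ge1+\lambda/8 .$$

As $r_0\le1$, this forces $k-n\ge1$.

Since $-\log K_i\succeq I-K_i=(R(\theta^i)-I)/\lambda$, formula (8) gives

$$e^*(\log c_i)e\ge e^*(\log b_i)e+\tfrac14,\qquad k-n\le i\le k .$$

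Monotonicity of the matrix logarithm gives

$$\log b_i\succeq\log c_{i-1}+\log(1-\gamma)I\succeq\log c_{i-1}-\tfrac1{20}I,\qquad\log b_{k-n}\succeq\log(\gamma/B)\,I .$$

Chaining these inequalities, we obtain

$$e^*(\log c_k)e\ge-\log(B/\gamma)+\frac{n+1}5>2\log(B/\gamma).$$

Thus $c_k$ has an eigenvalue larger than $(B/\gamma)^2$, which contradicts Lemma 3. □

**Theorem 1.** *Under Assumptions 1 and (6), the algorithm of Definition 1 is well defined, and every $\Psi_k$ satisfies (10). For all $k\ge0$, $u\succeq0$ and $\sigma\ge\max(1,\operatorname{tr}u)$,*

$$F(\theta^k)-F(u)\le F(\theta^k)-\Lambda_k(u)\le Be^{-\gamma k}+\frac{\gamma\lambda}2\big(\sigma\log(d\sigma)+2\big). \tag{16}$$

*Proof.* The first assertion follows from Lemma 4, (15) and Proposition 1. For the second, use (14), (5) and $S(u,c_k)\ge0$. □

## 5 Implementation

In this section we count the work needed to satisfy (7). The rest of an iteration costs one E step and a fixed number of matrix products and spectral decompositions.

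### 5.1 Approximate iterations

We use two published methods, both started at $U=0$. Let $U^\star$ be the minimizer of the function to which they are applied, and let $0<\delta<1/2$.

#### 5.1.1 Full gradients

Consider a $\mu$-strongly convex function with $L$-Lipschitz gradient on a Euclidean space. Nesterov's constant-step method [17, section 2.2] returns $U$ with $|U-U^\star|^2\le\delta|U^\star|^2$ after

$$O\Big(\sqrt{L/\mu}\,\log\frac{2+L/\mu}\delta\Big)$$

gradient evaluations. A gradient of $\Psi_k$ costs one E step and two matrix products.

#### 5.1.2 Incremental gradients

Consider $Q+\sum_{j=1}^mh_j$, where $Q$ is $\mu$-strongly convex and each $h_j$ is convex with $L_j$-Lipschitz gradient. Put $L=\sum_jL_j$. The randomized method of Lan and Zhou [13], with nonuniform sampling, returns $U$ with $\mathsf E|U-U^\star|^2\le\delta|U^\star|^2$ after

$$O\Big(\big(m+\sqrt{mL/\mu}\big)\log\frac{2+L/\mu}\delta\Big)$$

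iterations. Each iteration uses the gradient of one $h_j$, one Euclidean proximal step for $Q$, and a fixed number of vector operations.

### 5.2 Complexity

**Theorem 2.** *Let Assumptions 1 and (6) hold.*

*(a) Each iteration of Definition 1 can be performed deterministically with $O(\lambda^{-1/2}\log(B/\gamma))$ E steps, and $O(d^3)$ further operations per E step.*

*(b) Suppose that $A_j=a_ja_j^*$ for given vectors $a_j$, that $m\ge d$, and that each $v_j$ can be evaluated at unit cost. Then each iteration can be performed with an expected number*

$$O\big((m+\sqrt{md/\lambda})\,d^2\log(B/\gamma)\big)$$

*of operations. Only the running time is uncertain: (7), and hence (16), always hold.*

*Proof.* By (10) and Lemma 3,

$$|U^\star|\le|\nabla\Psi_k(0)|/\lambda=2(\operatorname{tr}b_k)^{1/2}\le2B/\gamma .$$

Also, $|\nabla\Psi_k(U)|\le10|U-U^\star|$. Thus (7) holds as soon as $|U-U^\star|^2\le\delta|U^\star|^2$ with $\delta=\gamma^3\lambda^2/(1200B^2)$. Since $\lambda\ge\gamma$, we have $\log(1/\delta)=O(\log(B/\gamma))$. Part (a) follows from section 5.1.1 with $\mu=\lambda$ and $L=10$.

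For (b), use the decomposition (11). By (12) we may take $L_j=6\bar v_j\operatorname{tr}A_j$, and (15) gives

$$\sum_jL_j=6\operatorname{tr}\bar R\le9d .$$

Pass to an eigenbasis of $\bar R$, at cost $O(md^2+d^3)$. In this basis, a proximal step for $Q$ costs $O(d^2)$. So does the gradient $\nabla h_j(U)=2g_j'(q_j(U))\,a_j(a_j^*U)$.

Run the method of section 5.1.2 with $\delta/2$ in place of $\delta$, then test (7) with one E step. By Markov's inequality, the test succeeds with probability at least $1/2$. Repeat independently until it does. □

## 6 Application to Poisson data and to positive semidefinite programs

We first treat ML estimation, for which $\alpha=1$ and $\lambda$ is small. We then take $\alpha$ large and $\lambda=1$.

### 6.1 Presentation of the problem

Let the counts $Y_j$ be independent Poisson variables with means $\langle P_j,\vartheta\rangle+\beta_j$. The parameter is $\vartheta\succeq0$, and the matrices $P_j\succeq0$ and backgrounds $\beta_j\ge0$ are known. We assume that $\Sigma=\sum_jP_j$ is invertible, which can be arranged by restricting to its range. Let $N=\sum_jY_j>0$, and put

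$$\theta=N^{-1}\Sigma^{1/2}\vartheta\,\Sigma^{1/2},\qquad A_j=N\,\Sigma^{-1/2}P_j\Sigma^{-1/2},\qquad y_j=Y_j/N .$$

Up to a constant, the negative log-likelihood divided by $N$ is

$$F(\theta)=\operatorname{tr}\theta-\sum_{j=1}^my_j\log\big(\langle A_j,\theta\rangle+\beta_j\big). \tag{17}$$

Here we have kept only the indices with $y_j>0$ and $A_j\ne0$, so that $\sum_jy_j\le1$.

Problem (1) reduces to (17) with $\beta_j=0$. Indeed, if $\operatorname{tr}\rho=1$ and $\sum_jy_j=1$, then

$$F(s\rho)=s-\log s-\sum_jy_j\log\langle A_j,\rho\rangle,$$

and $s-\log s$ is minimal at $s=1$. Hence the error of $\theta/\operatorname{tr}\theta$ in (1) is at most $F(\theta)-\min F$.

### 6.2 The algorithm for ML estimation

**Theorem 3.** *Consider (17) with any nonzero $A_j\succeq0$, any $\beta_j\ge0$, and any $y_j>0$ with $\sum_jy_j\le1$. Let $0<\varepsilon\le1/2$ and $\ell=\log(d/\varepsilon)$. Run Definition 1 with*

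$$\theta^0=I,\qquad\lambda=\sqrt\varepsilon,\qquad\gamma=\frac{\sqrt\varepsilon}{2000\,\ell},\qquad k=\lceil2\ell/\gamma\rceil .$$

*Then $F(\theta^k)-\min F\le\varepsilon$. Moreover:*

*(a) The deterministic implementation uses $O(\varepsilon^{-3/4}\ell^3)$ E steps in total, and $O(d^3)$ further operations per E step.*

*(b) If $A_j=a_ja_j^*$ and $m\ge d$, the randomized implementation uses*

$$O\big((m+\sqrt{md}\,\varepsilon^{-1/4})\,d^2\,\varepsilon^{-1/2}\ell^3\big)$$

*operations in expectation. For $\varepsilon\ge(d/m)^2$ this is $O(md^2\varepsilon^{-1/2}\ell^3)$.*

*Proof.* We check Assumptions 1 with $\alpha=1$ and $B=d$. The function $v_j(x)=y_j/(x+\beta_j)$ satisfies (i). Next,

$$R(I)\preceq\sum_jy_jA_j/\operatorname{tr}A_j\preceq I,$$

which gives (ii). The function $F$ is lower semicontinuous and coercive, so it has a minimizer $\theta^\star$. Differentiating $s\mapsto F(s\theta^\star)$ at $s=1$ gives

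$$\operatorname{tr}\theta^\star=\sum_jy_j\frac{\langle A_j,\theta^\star\rangle}{\langle A_j,\theta^\star\rangle+\beta_j}\le1,$$

and (iii) follows.

Since $\ell>1$, we have $\log(d/\gamma)\le\ell+\log\ell+\log2000\le10\ell$, so (6) holds. Theorem 1 with $u=\theta^\star$ and $\sigma=1$ yields

$$F(\theta^k)-\min F\le de^{-2\ell}+\frac\varepsilon{4000\,\ell}(\log d+2)\le\varepsilon .$$

Finally, $k=O(\varepsilon^{-1/2}\ell^2)$, and Theorem 2 gives both costs. □

To interpret (b), suppose that $N=m\ge d^2$ distinct rank-one outcomes have been observed, as happens when each copy of a quantum state is measured in a fresh uniformly random basis. An E step then costs $O(md^2)$. The choice $\varepsilon=1/N$ is admissible, and it determines the total log-likelihood to within one unit. The cost is that of $O(\sqrt N\log^3N)$ E steps, whereas the EM bound asks for $N\log d$.

### 6.3 Packing and covering semidefinite programs

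Consider the dual pair

$$\max\Big\{\sum_jx_j:\ x\ge0,\ \sum_jx_jA_j\preceq I\Big\},\qquad\min\big\{\operatorname{tr}\theta:\ \theta\succeq0,\ \langle A_j,\theta\rangle\ge1\ \text{for all }j\big\}. \tag{18}$$

Feasible points satisfy $\sum_jx_j\le\operatorname{tr}\theta$. An iteration bound is called width-independent if it does not depend on the magnitudes of the $A_j$. Such bounds were obtained in [12] and improved to $\varepsilon^{-3}$, up to logarithms, in [2, 19]. Smoothing [18] gives the order $1/\varepsilon$, but with a factor depending on the data.

**Theorem 4.** *Let $A_1,\dots,A_m\succeq0$ be nonzero, let $0<\varepsilon\le1/10$, and put $\ell=\log(md/\varepsilon)$. One can compute deterministically feasible points $x$ and $\hat\theta$ of (18) with*

$$\sum_jx_j\ge(1-7\varepsilon)\operatorname{tr}\hat\theta,$$

*using $O(\varepsilon^{-1}\ell^4)$ E steps and $O(d^3+m)$ further operations per E step.*

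*Proof.* Rescale the $A_j$ by a common factor so that $\min_j\operatorname{tr}A_j=1$. Then $I$ is feasible, so every feasible $x$ has $\sum_jx_j\le d$. Also, every feasible $\theta$ has $\operatorname{tr}\theta\ge1$.

Put $a=4\ell/\varepsilon$, $\alpha=a+1$ and $\varphi_j(w)=-w^{-a}/a$. Then $v_j(w)=w^{-\alpha}$ satisfies Assumption 1 (i), and

$$F(\theta)=\operatorname{tr}\theta+\frac1a\sum_j\langle A_j,\theta\rangle^{-a}.$$

For $\theta^0=2I$ we have $R(\theta^0)\preceq m2^{-\alpha}I\preceq I$. A minimizer exists by coercivity, and its trace is at most $F(2I)\le2d+1$. So Assumptions 1 hold with $B=3d$.

Take $\lambda=1$, $\gamma=10^{-4}\varepsilon/\ell^2$ and $k=\lceil2\ell/\gamma\rceil$. Since $\ell\ge\log20$, we have $\alpha\le5\ell/\varepsilon$ and $\log(B/\gamma)\le6\ell$, so (6) holds. Theorem 2 (a) gives the announced cost.

*The packing solution.* With $w_j=\langle A_j,\theta^i\rangle$, the tangent at $\theta^i$ is

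$$T_i(u)=\Big\langle I-\sum_jw_j^{-\alpha}A_j,\,u\Big\rangle+(1+1/a)\sum_jw_j^{-a}.$$

Distinguishing the cases $w\le1+\varepsilon$ and $w>1+\varepsilon$, we see that

$$w^{-a}\le(1+\varepsilon)w^{-\alpha}+(1+\varepsilon)^{-a}\le(1+\varepsilon)w^{-\alpha}+e^{-2\ell}.$$

Let $\xi_j$ be the average of the numbers $\langle A_j,\theta^i\rangle^{-\alpha}$, $0\le i\le k$, with the weights that define $\Lambda_k$. Since $1/a\le\varepsilon$ and $2me^{-2\ell}\le\varepsilon$,

$$\Lambda_k(u)\le\Big\langle I-\sum_j\xi_jA_j,\,u\Big\rangle+(1+\varepsilon)^2\sum_j\xi_j+\varepsilon. \tag{19}$$

Let $r>0$ be the largest eigenvalue of $\sum_j\xi_jA_j$, with unit eigenvector $z$. The vector $x=\xi/r$ is feasible. Put $p=\sum_jx_j$ and $s=(1+\varepsilon)^2p\le2d$. For $u=s\,zz^*$, inequality (19) reads $\Lambda_k(u)\le s+\varepsilon$.

Apply (16) with this $u$ and $\sigma=\max(1,s)$. Its two error terms are at most $\varepsilon$ and $\varepsilon(1+s)$ respectively. Hence

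$$F(\theta^k)\le(1+\varepsilon)^3p+3\varepsilon\le3d. \tag{20}$$

*The covering solution.* By (20), for every $j$,

$$\langle A_j,\theta^k\rangle^{-a}\le3ad\le e^{3\ell},$$

so $\langle A_j,\theta^k\rangle\ge e^{-3\varepsilon/4}\ge1-\varepsilon$. Therefore $\hat\theta=\theta^k/(1-\varepsilon)$ is feasible, and $\operatorname{tr}\hat\theta\ge1$. Using (20) once more,

$$(1-\varepsilon)\operatorname{tr}\hat\theta\le(1+\varepsilon)^3p+3\varepsilon\operatorname{tr}\hat\theta .$$

This gives $p\ge(1-4\varepsilon)(1+\varepsilon)^{-3}\operatorname{tr}\hat\theta\ge(1-7\varepsilon)\operatorname{tr}\hat\theta$. □

## 7 Conclusion

For unpenalized ML estimation of a positive matrix from counts with linear response, relaxed proximal steps improve on the worst-case complexity of EM even when all inner work is counted. No ellipticity, interiority or commutation is required. The same argument gives a width-independent method of order $1/\varepsilon$, up to logarithms, for the semidefinite programs (18).

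We have not shown that the exponent $3/4$ is optimal. The exponent $1/2$ is proved only in the rank-one regime of Theorem 3 (b), and we leave open whether it can be reached for all noncommuting measurements. The iterates need not increase the likelihood at every step. The constants and logarithmic factors have not been optimized, and no claim is made about practical running times.
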